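# On the Complexity of Weighted AdaGrad with Momentum under Decreasing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Shen proved an $O(\log T/\sqrt T)$ rate for coordinate-wise weighted AdaGrad with heavy ball or Nesterov momentum (AdaUSM). They assume a smooth non-convex objective, unbiased gradients with bounded second moment, and non-decreasing, polynomially bounded weights $a_t$. We determine how far their theorem extends to non-increasing weights. We keep their other assumptions and their algorithm, including its zero initial accumulator, and fix the dimension $d$ and all hyperparameters. Let $N(\gamma)$ be the worst-case number of iterations needed to visit a point of gradient norm at most $\gamma$ with a fixed confidence. The bound $N(\gamma)\le\gamma^{-4-o(1)}$ survives if and only if the ratio of the average weight to the current weight is $t^{o(1)}$. For $a_t=t^{-p}$ this means $p\le1$. For every $p>1$ and every $d$ we find the exact exponent of $N(\gamma)$. When $p\ge3/2$, the exponent itself grows exponentially with the dimension; for $a_t=t^{-2}$ it equals $8\cdot3^{d-1}$. For geometrically decreasing weights, $N(\gamma)$ is a tower of exactly $d$ exponentials in $\gamma^{-2}$.

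## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d}f(x),$$

where $f$ is bounded below, possibly non-convex, and has an $L$-Lipschitz gradient that is observed only through unbiased estimates $g_t$. AdaGrad [5] scales each coordinate by the square root of its accumulated squared gradients. The algorithm AdaUSM of Zou and Shen [13] gives the $t$-th squared gradient a weight $a_t$ and adds momentum. For non-decreasing weights of polynomial growth, they show that $\min_{t\le T}\|\nabla f(x_t)\|^2=O(\log T/\sqrt T)$ with any fixed confidence. The later version [10] keeps the monotonicity hypothesis.

This hypothesis looks dispensable. With non-increasing weights, every learning rate of AdaUSM is non-increasing in time. That is the property whose failure Reddi et al. [9] connect with the divergence of Adam. We show that the hypothesis can be relaxed up to a precise point, beyond which the dimension can enter the exponent of the complexity.

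**Decreasing weights.** Huang et al. [6] advocate weights $t^{-p}$ in Nostalgic Adam (NosAdam). Their analysis concerns convex regret on a bounded domain. In the non-convex setting, rates of order $\log T/\sqrt T$ are known for uniform weights [11, 3]. Zou et al. [14] obtain this rate for Adam with second-moment parameter $1-c/t$, which is the analogue of the range $p<1$. At base learning rate $\eta/\sqrt t$, their conditions exclude $p\ge1$.

**Lower bounds.** In high dimension, every algorithm needs $\Omega(\gamma^{-4})$ stochastic gradients to reach gradient norm $\gamma$ under bounded variance [1]. Algorithm-specific lower bounds are known for SGD [4], for AdaGrad under relaxed smoothness [2] or heavy tails [8], and for Adam with long second-moment memory [7]. To our knowledge, no earlier lower bound for an AdaGrad-type method has an exponent that grows with the dimension, and the non-convex complexity for summable weights was not known.

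Our contributions are listed below. They assume smoothness, unbiased gradients with bounded second moment, a zero initial accumulator and fixed hyperparameters.

- We characterize the non-increasing weights for which AdaUSM keeps the complexity exponent $4$.
- For $a_t=t^{-p}$ we compute the exact exponent for every $p$ and $d$. It is bounded in $d$ if and only if $p<3/2$.
- For geometric weights we prove upper and lower bounds that are both towers of height $d$.

The lower bounds share one mechanism. A coordinate that has seen no gradient keeps a large learning rate. The later noise first enters it, the less weight that noise receives, and the longer the learning rate stays large. The coordinates can therefore be spent one after another, with each delay lengthening the next.

## 2 Notations and Preliminaries

**Notations.** We write $x_{t,k}$ for the $k$-th coordinate of an iterate, $x^{(k)}$ for that of a generic point, and $\mathbf e_k$ for the $k$-th unit vector. Products of vectors are coordinate-wise, and $\mathbb E_t$ is the expectation given the first $t-1$ samples. Weights are positive and non-increasing unless stated otherwise. Rescaling them does not change the algorithm, so we take $a_1=1$. Put

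$$A_t=\sum_{i\le t}a_i,\qquad \bar a_t=\frac{A_t}{t},\qquad R_t=\max_{i\le t}\frac{\bar a_i}{a_i},\qquad \ell_t=1+\log t.$$

The sequence $\bar a_t$ is non-increasing, and $a_t\le\bar a_t$.

**Assumption.** Fix $L,\sigma,\Delta>0$. An *instance* consists of an $L$-smooth function $f$ on $\mathbb R^d$, a point $x_1$ with $f(x_1)-\inf f\le\Delta$, and an oracle $g(x,\xi)$ such that for all $x$:

- **(A1)** $\mathbb E\,g(x,\xi)=\nabla f(x)$;
- **(A2)** $\mathbb E\|g(x,\xi)\|^2\le\sigma^2$.

The algorithm observes $g_t=g(x_t,\xi_t)$, where the $\xi_t$ are i.i.d.

**Complexity.** Fix $\delta\in(0,1)$. Let $N(\gamma)$ be the least $T$ such that, on every instance,

$$\mathbb P\Big(\min_{t\le T}\|\nabla f(x_t)\|\le\gamma\Big)\ge1-\delta.$$

Asymptotic statements about $N$ refer to $\gamma\to0$. Positive constants $c,C$ may change from line to line. They may depend on $d,L,\sigma,\Delta,\delta$ and the hyperparameters, including the parameter $p$ or $\theta$ of a family of weights. They never depend on $\gamma$, $T$ or the instance.

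## 3 Weighted AdaGrad with Decreasing Weights

We study the algorithm of [13] without modification.

> **Algorithm 1 (AdaUSM).** Fix $\eta,\epsilon>0$, $0\le\mu<1$ and $0\le\lambda\le1/(1-\mu)$. Start from $m_0=v_0=0$, and for $t\ge1$ set
> $$v_t=v_{t-1}+a_tg_t^2,\qquad \eta_t=\frac{\eta}{\sqrt{v_t/\bar a_t}+\epsilon},$$
> $$m_t=\mu m_{t-1}-\eta_tg_t,\qquad x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1}).$$

The choices $\lambda=0$ and $\lambda=1$ give AdaHB and AdaNAG.

### 3.1 Main results

The results hold for every $d\ge1$ and every fixed admissible choice of $\eta,\epsilon,\mu,\lambda$. The proofs are in the supplementary material.

**Theorem 1.** *Let the weights be positive and non-increasing. For every instance and every $T$, with probability at least $1-\delta$,*

$$\min_{t\le T}\|\nabla f(x_t)\|^2\le\frac{CR_T\ell_T}{\sqrt T}.$$

*Moreover, $N(\gamma)=\gamma^{-4+o(1)}$ if and only if $\bar a_t/a_t=t^{o(1)}$ as $t\to\infty$.*

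**Remark 1.** For $a_t=t^{-p}$ we have $R_t\le1/(1-p)$ if $0\le p<1$, $R_t\le\ell_t$ if $p=1$, and $R_t\asymp t^{p-1}$ if $p>1$. Remark 3 of [13] allows the weights $t^\alpha$ with $\alpha\ge0$. Up to logarithms, its rate therefore extends to $\alpha\ge-1$ and no further.

For $p>1$ and $0\le b\le2p$, define

$$s_1(b)=4+b,\qquad s_{k+1}(b)=(2p-1)s_k(b)+8-2b.\tag{1}$$

Let $\bar s(b)=(4-b)/(3-2p)$ if $p<3/2$, and $\bar s(b)=\infty$ otherwise.

**Theorem 2.** *Let $a_t=t^{-p}$ with $p>1$. Then*

$$N(\gamma)=\gamma^{-E(p,d)+o(1)},\qquad E(p,d)=\max_{0\le b\le2p}\min\{s_d(b),\bar s(b)\}.$$

Each $s_d$ is affine in $b$, so the maximum is elementary to evaluate.

**Corollary 1.**

1. *$E(p,1)=4/(2-p)$ for $1<p\le\sqrt2$, and $E(p,1)=4+2p$ for $p\ge\sqrt2$.*
2. *For $1<p<3/2$ and $d\ge2$,*
$$E(p,d)=\min\Big\{\frac{4\big(p(2p-1)^{d-1}-1\big)}{p-1},\ \frac4{3-2p}\Big\}.$$
3. *For $p\ge3/2$, $E(p,d)=\max\{s_d(0),s_d(2p)\}$, which has order $(2p-1)^d$ as $d\to\infty$. In particular, $E(2,d)=8\cdot3^{d-1}$.*

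Some values of the exponent are shown below.

| Weights $t^{-p}$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $0\le p\le1$ | 4 | 4 | 4 | 4 |
| $p=5/4$ | 16/3 | 8 | 8 | 8 |
| $p=3/2$ | 7 | 16 | 40 | 88 |
| $p=2$ | 8 | 24 | 72 | 216 |

**Theorem 3.** *Let $a_t=\theta^{t-1}$ with $0<\theta<1$. Then $N(\gamma)$ is finite, and*

$$\underbrace{\log\log\cdots\log}_{d\text{ times}}N(\gamma)=\Theta(\gamma^{-2}).$$

**Remark 2.** The growth in $d$ is caused by coordinate-wise adaptivity. With one shared accumulator $\sum_ia_i\|g_i\|^2$, the three theorems hold in every dimension with $d$ replaced by $1$. The upper bounds apply to the single accumulator, with inner products and norms replacing products and absolute values in Lemma 2. The one-dimensional hard instances embed in $\mathbb R^d$.

**Remark 3.** The hard instance depends on $\gamma$ and on the hyperparameters. Its oracle uses only the current point and a fresh sample. The oracle need not be continuous in $x$, and its outputs need not be bounded uniformly in $\gamma$.

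## 4 Relationship with Adam/NosAdam

**Second-moment parameter.** The average $v_t/A_t$ follows Adam's second-moment recursion with $1-\beta_{2,t}=a_t/A_t$. The criterion of Theorem 1 thus reads $1-\beta_{2,t}=t^{-1+o(1)}$. For $\mu=0$, Algorithm 1 is NosAdam [6] without momentum or projection, with $\epsilon$ added to $\sqrt{tv_t/A_t}$. Its learning rates are non-increasing and at most $\eta/\epsilon$. By Theorem 3, these two properties do not imply polynomial complexity, even in dimension one.

**Initialization.** Theorems 2 and 3 depend on the choice $v_0=0$, which is made in both [13] and [6]. If the weights are summable and $v_0$ has positive coordinates, the proof of Lemma 3(b) and (d), with $s=0$, gives the rate $O(\log^2T/\sqrt T)$ with a constant depending on $v_0$. A positive initial accumulator therefore prevents the slowdown, whereas the constant $\epsilon$ in Algorithm 1 does not. Our lower bounds make no claim about variants that replace $\epsilon$ by $\epsilon\sqrt t$.

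## 5 Conclusion

Under the assumptions of [13], non-increasing weights preserve the complexity exponent of AdaUSM exactly when $\bar a_t/a_t=t^{o(1)}$. Beyond this range we determined the exponent for all power weights and the tower height for geometric weights. Neither depends on the fixed momentum parameters. Non-monotone weights and uniformly bounded stochastic gradients are not addressed here.

---

# Supplementary Material

Section A contains the estimates behind the upper bounds. Section B states a general lower bound, derives the theorems, and then constructs the hard instance.

## A Preliminary lemmas

Write $u_t=\eta_tg_t$ and $U_k(t)=\sum_{i\le t}u_{i,k}^2$. The first lemma is the usual auxiliary sequence for momentum methods; see [12].

**Lemma 1.** *Let $\rho=\mu(1-\lambda(1-\mu))\in[0,\mu]$ and $z_t=x_t+\frac{\rho}{1-\mu}m_{t-1}$. Then $z_1=x_1$, and*

$$z_{t+1}=z_t-\frac{u_t}{1-\mu},\qquad x_t=z_t-\rho\sum_{i<t}\mu^{t-1-i}(z_{i+1}-z_i).$$

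*Proof.* Since $\lambda\mu+\rho/(1-\mu)=\mu/(1-\mu)$, we have $z_{t+1}-z_t=(m_t-\mu m_{t-1})/(1-\mu)$. This is the first identity. The second follows from $m_{t-1}=-\sum_{i<t}\mu^{t-1-i}u_i$. ∎

The next lemma compares $\eta_t$ with a predictable learning rate, an idea from [11] that is also used in [13]. We need the comparison along a single trajectory and at all times at once.

**Lemma 2.** *With probability at least $1-\delta/3$, for all $t$,*

$$\sum_{i\le t}\sum_k\eta_{i,k}|\nabla_kf(x_i)|^2\le C\Big(1+\sum_kU_k(t)\Big).$$

*Proof.* Fix $t$ and $k$, and put

$$q=\nabla_kf(x_t),\qquad u=u_{t,k},\qquad \hat\eta=\frac{\eta}{\epsilon+\sqrt{v_{t-1,k}/\bar a_t}},\qquad y=\hat\eta g_{t,k}.$$

Then $|q|\le\sigma$ and $\eta_{t,k}\le\hat\eta\le\eta/\epsilon$. Because $a_t\le\bar a_t$, we have $1/\eta_{t,k}-1/\hat\eta\le|g_{t,k}|/\eta$, and hence $|y-u|\le|y||u|/\eta$.

Let $\nu=\min\{1/(\sigma\eta),\ \epsilon/(6\eta\sigma^2)\}$, and set

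$$X=\nu qy,\qquad B=\nu|q||y|,\qquad G=-\nu qu-u^2/\eta^2.$$

Completing the square gives $G\le1/4$, and also

$$G\le-X+B|u|/\eta-u^2/\eta^2\le-X+B^2/4.$$

It follows that $e^G\le1-X+3B^2$. Indeed, for $B\ge1$ the right side is at least $3$. For $B\le1$, apply the inequality $e^w\le1+w+w^2$, valid for $w\le5/4$, to $w=-X+B^2/4$. By (A1) and (A2),

$$\mathbb E_te^G\le1-\nu\hat\eta q^2+3\nu^2\hat\eta^2\sigma^2q^2\le e^{-\nu\hat\eta q^2/2}.$$

So the running product of the factors $e^{G+\nu\hat\eta q^2/2}$ is a non-negative supermartingale starting at $1$. By the maximal inequality, it exceeds $3d/\delta$ at some time with probability at most $\delta/(3d)$. Take logarithms and sum over $k$. With probability at least $1-\delta/3$, for all $t$,

$$\frac12\sum_{i\le t}\sum_k\eta_{i,k}|\nabla_kf(x_i)|^2\le\sum_{i\le t}\langle\nabla f(x_i),u_i\rangle+C\sum_kU_k(t)+C.\tag{2}$$

Smoothness and Lemma 1 give

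$$f(z_{i+1})\le f(z_i)-\frac{\langle\nabla f(x_i),u_i\rangle}{1-\mu}+C\|z_i-x_i\|^2+C\|u_i\|^2.$$

Lemma 1 and Young's convolution inequality give $\sum_{i\le t}\|z_i-x_i\|^2\le(1-\mu)^{-4}\sum_{i\le t}\|u_i\|^2$. Hence the first sum on the right of (2) is at most $\Delta+C\sum_kU_k(t)$. ∎

**Lemma 3.** *Fix $T$, and let $V_t=\max_kv_{t,k}$. With probability at least $1-\delta$, the following hold for all $k$ and all $s\le t\le T$:*

*(a) $V_T\le CA_T$, and $\sum_{i\le t}\|g_i\|^2/i\le C\ell_t^2$.*

*(b) $\displaystyle\frac{t\,\min_{i\le t}\|\nabla f(x_i)\|^2}{1+\sqrt{V_t/\bar a_t}}\le C\Big(1+\sum_jU_j(t)\Big)$.*

*(c) $U_k(t)\le C\min\{v_{t,k}/a_t,\ R_t\ell_T\}$.*

*(d) $U_k(t)-U_k(s)\le CA_t\ell_t^2/v_{s,k}$ whenever $v_{s,k}>0$.*

*Proof.* Apply Markov's inequality, each time with failure probability $\delta/3$, to $\sum_kv_{T,k}$ and to $\sum_{i\ge1}\|g_i\|^2/(i\ell_i^2)$. This gives (a). Part (b) follows from Lemma 2, because $\eta_{i,k}\ge\eta/(\epsilon+\sqrt{V_t/\bar a_t})$ for $i\le t$.

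The first bound in (c) follows from $|u_{i,k}|\le\eta|g_{i,k}|/\epsilon$ and $a_i\ge a_t$. For the second, comparison with an integral gives

$$U_k(t)\le\eta^2R_t\sum_{i\le t}\frac{a_ig_{i,k}^2}{\epsilon^2\bar a_T+v_{i,k}}\le\eta^2R_t\log\Big(1+\frac{V_T}{\epsilon^2\bar a_T}\Big)\le CR_t\ell_T.$$

Finally, $u_{i,k}^2\le\eta^2A_tg_{i,k}^2/(iv_{s,k})$ for $s<i\le t$, so (a) implies (d). ∎

If $T<N(\gamma)$, then on some instance the first $T$ gradient norms all exceed $\gamma$ with probability greater than $\delta$. Some trajectory therefore has this property and also satisfies (a)–(d). We call it a *stalled run of length $T$*.

## B Proof of Theorems 1–3

A *plan* for accuracy $\gamma$ consists of integers $1\le n\le t_0\le t_1\le\dots\le t_d=T$, an amplitude $\sigma_0\in[2\gamma,\sigma/2]$, and numbers $w_2,\dots,w_d>0$. Define

$$W_t=\sigma_0^2\sum_{n\le i\le\min\{t,t_0\}}a_i,\qquad w_1=W_{t_0},\qquad H_t=\frac1{1+\sqrt{W_t/\bar a_t}}.$$

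For $t$ in the $k$-th phase $I_k=(t_{k-1},t_k]$, define

$$K_t=\gamma^2\ell_tH_t\,(1+w_k/\bar a_t).$$

In the construction, $H_t$ bounds the learning rate of coordinate $1$ and $K_t$ bounds the variance injected into coordinate $k$, both up to constants.

**Proposition.** *There is a constant $c_0>0$, independent of the weights, with the following property. Suppose $\gamma\le c_0$ and some plan satisfies*

- **(B1)** $\gamma^2\sum_{t\le t_0}H_t\le c_0$;
- **(B2)** $K_t\le c_0$ *for* $t_0<t\le T$;
- **(B3)** $\sum_{t\in I_k}a_tK_t\le c_0w_k$ *for* $1\le k\le d$.

*Then $N(\gamma)>T$.*

We first derive the theorems from the Proposition.

### Proof of Theorem 1

The displayed bound follows from Lemma 3(a)–(c) at $t=T$. If $\bar a_t/a_t=t^{o(1)}$, then $R_T=T^{o(1)}$, so $N(\gamma)\le\gamma^{-4-o(1)}$. For any weights, the plan with $n=1$, $\sigma_0=\sigma/2$ and $t_0=T=\lfloor c\gamma^{-4}\rfloor$ has empty phases and satisfies (B1). Hence $N(\gamma)\ge c\gamma^{-4}$.

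Conversely, suppose that $\bar a_{t_0}/a_{t_0}\ge t_0^{5\kappa}$ for some $\kappa\in(0,1/5]$ and infinitely many $t_0$. For large such $t_0$, choose

$$n=1,\qquad \sigma_0=t_0^{-\kappa},\qquad \gamma^2=\tfrac12c_0t_0^{-\kappa-1/2},\qquad t_1=\dots=t_d=T=\lfloor t_0^{1+3\kappa}\rfloor.$$

Then $\sigma_0\in[2\gamma,\sigma/2]$. Condition (B1) follows from $H_t\le1/(\sigma_0\sqrt t)$ for $t\le t_0$. For $t>t_0$ we have $w_1/\bar a_t\le\sigma_0^2t$, so

$$K_t\le\gamma^2\ell_T(1+\sigma_0\sqrt T)\le C\ell_Tt_0^{-\kappa/2}\to0.$$

This gives (B2). It also gives (B3), because $\sum_{t\in I_1}a_t\le Ta_{t_0}\le t_0^{-2\kappa}A_{t_0}=w_1$. Therefore $N(\gamma)\ge c\gamma^{-4(1+3\kappa)/(1+2\kappa)}$ along a sequence $\gamma\to0$. ∎

### Proof of Theorem 2

Here $1\le A_t\le C$ and $R_t\le Ct^{p-1}$. Put

$$D_b(s)=\min\{s,(s+b)/2\}-2.$$

For $0\le b\le2p$ the sequence $s_k=s_k(b)$ is strictly increasing, since inductively $s_{k+1}-s_k\ge8p+(2p-4)b>0$. Taking $b=0$ shows that $E(p,d)\ge4$. From (1),

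$$D_b(s_1)=b,\qquad D_b(s_k)+D_b(s_{k+1})=ps_k.\tag{3}$$

**Upper bound.** Let $E'>E(p,d)$. Suppose there are stalled runs of length $T=\lfloor\gamma^{-E'}\rfloor$ along a sequence $\gamma\to0$.

If $v_{T,k}>0$, let $\tau$ be the first time at which $v_{\tau,k}\ge v_{T,k}/2$. Lemma 3(a) gives

$$v_{T,k}/2\le\sum_{\tau\le i\le T}i^{-p}g_{i,k}^2\le C\ell_T^2\tau^{1-p}.$$

Use Lemma 3(c) up to time $\tau$ and Lemma 3(d) afterwards. This yields $U_k(T)\le C\ell_T^3/v_{T,k}$. If $v_{T,k}=0$, then $U_k(T)=0$. Combining these facts with Lemma 3(b) and (c), we obtain for all $t\le T$

$$\frac{\gamma^2t}{1+\sqrt{tV_T}}\le C\ell_T^3\max\Big\{1,\ \max_k\min\big\{v_{T,k}t^p,\ t^{p-1},\ v_{T,k}^{-1}\big\}\Big\}.$$

Order the coordinates by decreasing $v_{T,k}$. Pass to a subsequence on which $\log v_{T,k}/\log\gamma$ converges to some $b_k\in[0,\infty]$ for each $k$. Then $b:=b_1\le\dots\le b_d$. Setting $t=\lfloor\gamma^{-s}\rfloor$ and taking logarithms gives, for $0\le s\le E'$,

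$$D_b(s)\le\max\Big\{0,\ \max_k\min\{ps-b_k,\ (p-1)s,\ b_k\}\Big\}.\tag{4}$$

We draw three consequences from (4).

*First, $b\le2p$.* This is clear if $b\le2$. Otherwise $D_b(s)>0$ for $s>2$, so (4) forces $b<ps$. Now let $s\downarrow2$.

*Second, $E'\le\bar s(b)$.* Only $p<3/2$ needs proof. In that case $E'>4>b$, and (4) at $s=E'$ gives $(E'+b)/2-2\le(p-1)E'$, which is the claim.

*Third, $E'\le s_d(b)$.* Suppose not. We show by induction that $b_k\le D_b(s_k)$. For $k=1$ this is (3). Assume it for $k$, and let $s_k<s\le E'$. Then $D_b(s)$ exceeds $0,b_1,\dots,b_k$. So (4) requires an index $j>k$ with $ps-b_j\ge D_b(s)$. For $k<d$, letting $s\downarrow s_k$ and using (3) gives $b_{k+1}\le D_b(s_{k+1})$. For $k=d$ no such index exists, which is a contradiction.

Together these give $E'\le E(p,d)$, contrary to the choice of $E'$.

**Lower bound.** Let $3<E'<E(p,d)$. By continuity there is $b\in(0,2p)$ with $E'<\min\{s_d(b),\bar s(b)\}$. Write $D=D_b$, and perturb (1) to

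$$s_1'=4+b-\kappa,\qquad s_{k+1}'=(2p-1)s_k'+8-2b-\kappa.$$

For small $\kappa>0$ this sequence is increasing, $s_1'>\max\{b,3\}$ and $s_d'>E'$. Moreover,

$$D(s_1')=b-\kappa/2,\qquad D(s_k')+D(s_{k+1}')=ps_k'-\kappa/2.\tag{5}$$

Choose the plan with $\sigma_0=\sigma/2$ and

$$n=t_0=\lceil\gamma^{-b/p}\rceil,\qquad t_k=\lceil\gamma^{-\min\{s_k',E'\}}\rceil\ \ (k\ge1),\qquad w_k=\gamma^{D(s_k')+\kappa/4}\ \ (k\ge2).$$

Then $w_1\asymp\gamma^b$, and $\gamma^2tH_t\asymp\gamma^{-D(s)}$ when $t=\gamma^{-s}\ge t_0$. We check the three conditions for small $\gamma$.

Condition (B1) holds because $b/p<2$. For $t\in I_k$,

$$K_t\le\ell_T\big(\gamma^2H_t+w_k\gamma^2tH_t\big)\le C\ell_T(\gamma^2+\gamma^{\kappa/4}),$$

which gives (B2). Since $H_t$ is non-increasing, the first of these inequalities also gives, for nonempty $I_k$,

$$\frac1{w_k}\sum_{t\in I_k}a_tK_t\le C\ell_T\,\frac{\gamma^2H_{t_{k-1}}t_{k-1}^{1-p}}{w_k}+C\ell_T^2\max_{0\le s\le E'}\gamma^{(p-1)s-D(s)}.$$

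The fraction on the right is $O(\gamma^{2-b/p})$ for $k=1$. By (5), it is $O(\gamma^{\kappa/4})$ for $k\ge2$.

It remains to show that $(p-1)s-D(s)$ is positive on $[0,E']$. On $[0,b]$ this function is affine, with end values $2$ and $2-(2-p)b$. The latter is positive because $b<2p$ and $p(2-p)\le1$. For $s\ge b$ the function equals $\frac12\big(4-b-(3-2p)s\big)$. This is non-decreasing if $p\ge3/2$, and is positive for $s<\bar s(b)$ if $p<3/2$.

Hence (B3) holds, and $N(\gamma)>\gamma^{-E'}$ for all small $\gamma$. ∎

### Proof of Theorem 3

**Upper bound.** Let $\tau_1=\lceil C'\gamma^{-2}\rceil$ and $\tau_{j+1}=\lceil e^{C'\tau_j}\rceil$, where $C'$ is a large constant. Suppose there is a stalled run of length $\tau_{d+1}$.

Call coordinate $k$ *used* at time $t$ if $v_{t,k}\ge a_t$. A used coordinate stays used. By Lemma 3(c), an unused coordinate has $U_k(t)\le C$.

If no coordinate is used at time $\tau_1$, Lemma 3(b) gives $\gamma^2\tau_1\le C$. This is false for large $C'$.

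Next suppose that the same coordinates are used at time $\tau_j$ and at a later time $t$. Since $V_T\le C$, Lemma 3(b)–(d) gives $\gamma^2\sqrt t\le C\ell_t^2/a_{\tau_j}$. As $\gamma^{-2}\le\tau_j$, it follows that

$$t\le\big(C/(\gamma^2a_{\tau_j})\big)^3<\tau_{j+1}$$

for large $C'$. So the number of used coordinates increases strictly from $\tau_j$ to $\tau_{j+1}$. It reaches $d+1$ at time $\tau_{d+1}$, which is impossible. Thus $N(\gamma)\le\tau_{d+1}$, whose $d$-fold logarithm is $O(\gamma^{-2})$.

**Lower bound.** For a small constant $c'$, choose

$$n=t_0=\lfloor c'\gamma^{-2}\rfloor,\qquad\sigma_0=\sigma/2,\qquad t_k=\lceil1/a_{t_{k-1}}\rceil,\qquad w_k=\sigma_0^2a_{t_{k-1}}.$$

For small $\gamma$ the $t_k$ increase. Condition (B1) holds if $c'\le c_0$.

For $t>t_0$ we have $\ell_t\le1+\log(1/w_1)+2\sqrt{tw_1}$ and $H_t\le C/(1+\sqrt{tw_1})$, so $\ell_tH_t\le Ct_0$. On $I_k$ we also have $w_k/\bar a_t\le t_kw_k\le C$. Hence $K_t\le Cc'$, with $C$ independent of $c'$. Finally, $\sum_{t>t_{k-1}}a_t\le Cw_k$. So (B2) and (B3) hold for small $c'$.

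Thus $N(\gamma)>t_d$, whose $d$-fold logarithm is $\Omega(\gamma^{-2})$. ∎

### The hard instance

Two ideas below have precedents. Drori and Shamir [4] place noise in auxiliary coordinates that change the objective while contributing no gradient at the iterates. Reddi et al. [9] use rare large gradients to keep an oracle unbiased. Throughout, $c_0$ is chosen last, so $\gamma$ is as small as needed.

**The objective.** Let

$$\Lambda=\mathbb Z+\big(\{0\}\cup\{\pm\rho\mu^j:j\ge0\}\big).$$

This set contains the positions that momentum produces after a single unit jump between integers. It is closed and countable. Choose $y_*\in(0,1)$ and $0<r\le(1-\mu)/32$ with $\operatorname{dist}(y_*,\Lambda)\ge3r$.

Let $\psi$ be a smooth non-decreasing function with $\psi(y+1)=\psi(y)+1$ and $\psi=0$ on $[y_*-1+r,\ y_*-r]$. This staircase has two properties:

- **(P1)** $\psi$ is locally constant and integer-valued at every point within $r$ of $\Lambda$.
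- **(P2)** $\psi(y)=j$ whenever $j\in\mathbb Z$ and $|y-j|\le2r$.

Let $\phi\ge0$ be smooth, with $\phi(y)=|y|$ for $|y|\ge r$. For $J=M\gamma$, define

$$Y(x)=\frac{x^{(1)}}J+\sum_{k=2}^d\psi\Big(\frac{x^{(k)}}J\Big),\qquad f(x)=2\gamma J\,\phi(Y(x)),\qquad x_1=\frac{\Delta}{2\gamma}\mathbf e_1.$$

Then $f\ge0$ and $f(x_1)=\Delta$. Also $\|\nabla f\|\le C\gamma$ and $\|\nabla^2f\|\le C/M$, with $C$ independent of $M$.

Put $h=\eta/\big((1-\mu)\min\{\epsilon,1\}\big)$, so that

$$\frac{\eta_{t,k}}{1-\mu}\le\frac h{1+\sqrt{v_{t,k}/\bar a_t}}.\tag{6}$$

Fix an integer $j_0\ge1$ with $\mu^{j_0}\le r(1-\mu)/3$. Then fix $M$ so large that $f$ is $L$-smooth and

$$\omega:=2h/M\le r(1-\mu)/(3j_0).$$

Let $\Omega$ be the open set of points $x$ such that $|Y(x)|>r$ and $\psi$ is locally constant at $x^{(k)}/J$ for all $k\ge2$. On $\Omega$, the gradient equals $2\gamma\operatorname{sign}(Y)\mathbf e_1$ and is locally constant.

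**An oracle with memory.** We first allow the oracle to see the past, and remove this dependence afterwards. Given the past, $u_{t,k}$ is the following function of $g=g_{t,k}$:

$$\Phi_{t,k}(g)=\frac{\eta g}{\epsilon+\sqrt{(v_{t-1,k}+a_tg^2)/\bar a_t}}.$$

This function is odd, strictly increasing and $(\eta/\epsilon)$-Lipschitz. Its limit at $+\infty$ is at least $\eta$, and we may assume $J\le\eta/2$. So for $t\in I_k$ there is a unique $Q_t>0$ with $\Phi_{t,k}(Q_t)=(1-\mu)J$. It satisfies $\eta Q_t\le J\big(\epsilon+\sqrt{v_{t-1,k}/\bar a_t}+Q_t\big)$, and therefore

$$Q_t\le\frac{2J}\eta\Big(\epsilon+\sqrt{v_{t-1,k}/\bar a_t}\Big).\tag{7}$$

Let $Z_t=\sum_kz_{t,k}/J$, with $z_t$ from Lemma 1. The oracle acts as follows.

1. *Waiting, $t<n$.* Return $\frac{\sigma^2}{8\gamma}\mathbf e_1$ with probability $16\gamma^2/\sigma^2$, and $0$ otherwise.
2. *Loading, $n\le t\le t_0$.* Return $\pm\sigma_0\mathbf e_1$ with probabilities $\frac12\pm\gamma/\sigma_0$.
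3. *Phase $k$, $t\in I_k$.* If $|Z_t|\le8r$, then with probability $\pi_t=\min\{1,\ell_tH_t\}$ return $\nabla f(x_t)\pm Q_t\mathbf e_k$, with a fair random sign. We call this a *kick*. In all other cases return $\nabla f(x_t)$.

Step $t$ *fails* if one of the following occurs:

- **(F1)** $t<n$ and $g_t\ne0$;
- **(F2)** $n\le t\le t_0$ and $z_{t+1,1}<\Delta/(4\gamma)$;
- **(F3)** $t\in I_k$ and $v_{t,k}>2w_k$;
- **(F4)** $t>t_0$ and $|Z_{t+1}|<4r$.

We stop the process at the first failure. The Proposition rests on two lemmas, both under its hypotheses.

**Lemma 4.** *If $t\le T$ and no step before $t$ fails, then $x_t\in\Omega$. If also $t\le t_0+1+1/\gamma$, then $Y(x_t)>r$ and $Z_t>8r$.*

**Lemma 5.** *If no step before $t$ fails, then $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t\|^2\le\sigma^2/2$. The probability that some step $t\le T$ fails is at most $Cc_0$.*

### Proof of the Proposition

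Choose $c_0$ so that $1-Cc_0>\delta$. By the two lemmas, with probability greater than $\delta$ we have $\|\nabla f(x_t)\|=2\gamma$ for all $t\le T$. It remains to remove the oracle's memory.

The failure-free histories of length less than $T$ form a finite tree, and all their iterates lie in $\Omega$. Iterates depend continuously on the oracle outputs, and $\nabla f$ is locally constant on $\Omega$. So there is $\tau_0\in(0,\sigma/2)$ such that changing each output by at most $\tau_0$ changes none of the gradients at these iterates.

Refine the tree from the root down. Replace each outcome $g$ by the two outcomes $g\pm\tau\mathbf e_1$, each with half its probability. Here $\tau\in(0,\tau_0)$ is chosen separately for every node and outcome. A refined node takes its unperturbed outcomes, and their failure labels, from the original node that it refines. Means are unchanged, and second moments grow by at most $\sigma^2/4$. So (A1) and (A2) hold at every refined node.

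Given the past, $x_{t+1,1}$ is a constant minus $(1+\lambda\mu)\Phi_{t,1}(g_{t,1})$. It is thus strictly monotone in $g_{t,1}$. For all but finitely many $\tau$, the two new iterates differ from each other and from all iterates constructed earlier. We may therefore arrange that distinct refined nodes have distinct iterates.

Let $\xi$ be uniform on $[0,1]$. If $x$ is the iterate of a refined node, let $g(x,\xi)$ have that node's distribution. At every other point, put $g(x,\xi)=\nabla f(x)$. This oracle satisfies (A1) and (A2) everywhere. With i.i.d. samples, the algorithm follows the refined tree until it draws an outcome labeled as a failure. Hence $N(\gamma)>T$. ∎

### Proof of Lemma 4

We use induction on $t$. In the absence of failures, each increment of $z$ during waiting and loading is parallel to $\mathbf e_1$ and has length at most $h\sigma$. An exact gradient step from a point of $\Omega$ is also parallel to $\mathbf e_1$, with length at most $2h\gamma$. So for $t\le t_0+1+1/\gamma$, as long as no kick has occurred,

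$$z_{t,1}\ge\frac\Delta{4\gamma}-2h,\qquad|x_{t,1}-z_{t,1}|\le\frac{h\sigma}{1-\mu},$$

and the other coordinates vanish. For small $\gamma$ this gives $Y(x_t)>r$, $x_t\in\Omega$ and $Z_t>8r$. In particular, no kick occurs in this range.

Now let $t>t_0+1+1/\gamma$, and assume that all earlier iterates lie in $\Omega$. For $i<t$ with $i\in I_k$,

$$\frac{z_{i+1}-z_i}J=\zeta_i\mathbf e_k+\omega_i\mathbf e_1,\qquad
\begin{cases}\zeta_i=\pm1,\ |\omega_i|\le\omega&\text{at a kick},\\ \zeta_i=0,\ |\omega_i|\le\omega H_i&\text{otherwise}.\end{cases}\tag{8}$$

This follows from (6), the bound $v_{i,1}\ge w_1$ and the definition of $Q_i$. For a kick with $k=1$, it also uses the Lipschitz bound on $\Phi_{i,1}$. In particular, $z_{t,k}/J$ is an integer for every $k\ge2$.

After a kick at step $s$, induction on $j$ shows that, for $0\le j<j_0$ with $s+1+j\le t$,

$$|Z_{s+1+j}-Z_s-\zeta_s|\le j_0\omega\le r,\qquad\text{so}\qquad|Z_{s+1+j}|\ge1-9r>8r.\tag{9}$$

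Kicks are therefore more than $j_0$ steps apart.

Let $s\in I_k$ be the last kick before $t$, and put $\zeta=\zeta_s$ and $j=t-1-s$. If there has been no kick, put $k=1$, $\zeta=0$ and $j=\infty$. Lemma 1 gives

$$\Big\|\frac{x_t-z_t}J+\rho\mu^j\zeta\mathbf e_k\Big\|_1\le\frac{\omega}{1-\mu}+\frac{\mu^{j_0}}{1-\mu}+\frac{h\sigma\mu^{1/\gamma}}{(1-\mu)J}\le r.\tag{10}$$

The three terms bound the contributions of the $\omega_i$, the earlier kicks, and the steps up to $t_0$.

By (10), every $x_{t,k'}/J$ with $k'\ge2$ lies within $r$ of $\Lambda$, so (P1) applies. If also $k'\ne k$, then (P2) gives $\psi(x_{t,k'}/J)=z_{t,k'}/J$.

If $k\ge2$, monotonicity together with (P1) and (P2) gives $\psi(x_{t,k}/J)=z_{t,k}/J-\chi\zeta$ for some $\chi\in\{0,1\}$, with $\chi=0$ when $j\ge j_0$. If $k=1$, put $\chi=\rho\mu^j$. In both cases,

$$|Y(x_t)-Z_t+\chi\zeta|\le r,\qquad\chi\in[0,\mu]\cup\{1\},\qquad\chi\le r\ \text{ if }j\ge j_0.$$

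If $j\ge j_0$, then $|Y(x_t)|\ge|Z_t|-2r\ge2r$, because (F4) has not occurred.

If $j<j_0$, then (9) gives $|Y(x_t)-Z_s-(1-\chi)\zeta|\le2r$, where $4r\le|Z_s|\le8r$. For $\chi=1$ this yields $|Y(x_t)|\ge2r$. For $\chi\le\mu$ it yields $|Y(x_t)|\ge1-\mu-10r>r$.

In every case, $x_t\in\Omega$. ∎

### Proof of Lemma 5

By Lemma 4, $\nabla f(x_t)=2\gamma\mathbf e_1$ during waiting and loading. Both rules are therefore unbiased, with second moment at most $\sigma^2/4$.

The third rule is unbiased by symmetry. At the start of $I_k$, the $k$-th accumulator equals $w_1$ if $k=1$. It equals $0$ if $k\ge2$, because gradients on $\Omega$ are parallel to $\mathbf e_1$. So $v_{t-1,k}\le2w_k$ until a failure, and (7) gives $\pi_tQ_t^2\le CK_t$. By (B2),

$$\mathbb E_t\|g_t\|^2\le4\gamma^2+CK_t\le\sigma^2/2.$$

We now bound the probability that the first failure is of each type.

*(F1).* We have $H_t=1$ for $t<n$. By (B1), the probability is at most $16\gamma^2(n-1)/\sigma^2\le Cc_0$.

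*(F2).* During loading, $v_{t,1}=W_t$, so the learning rates are deterministic. By (6) and (B1), the total drift of $z_{t,1}$ is at most $2hc_0/\gamma\le\Delta/(8\gamma)$. Since $H_t\le1$, its martingale part has variance at most $h^2\sigma^2c_0/\gamma^2$. Kolmogorov's inequality bounds the probability by $Cc_0$.

*(F3).* For $t\in I_k$ we have $\mathbb E_tg_{t,k}^2\le CK_t$. When $k=1$, this uses $K_t\ge\gamma^2/2$, which follows from $(1+y^2)/(1+y)\ge1/2$ for $y\ge0$. By (B3), the expected increase of the stopped accumulator during $I_k$ is at most $Cc_0w_k$. Failure requires an increase greater than $w_k$, so Markov's inequality gives the bound $Cc_0$.

*(F4).* Suppose that the first failure is of this type and occurs at step $t$. Then $x_t\in\Omega$, so (8) also holds for $i=t$. Let $s$ be the least index such that $|Z_i|\le8r$ for all $s\le i\le t+1$. Lemma 4 gives $s>t_0+1/\gamma$.

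A kick at step $i$ forces $|Z_{i+1}|>8r$, so none of the steps $s-1,\dots,t$ is a kick. Hence $|Z_s|\ge8r-\omega\ge7r$, while $|Z_{t+1}|<4r$. By (8) and $\omega\le r$, it follows that $\sum_{i=s}^tH_i\ge3$.

For fixed $s$, let $s'$ be the least index with $\sum_{i=s}^{s'}H_i\ge3$. This index is deterministic. The probability that $|Z_i|\le8r$ at all steps $s,\dots,s'$ and none of them is a kick is at most

$$\prod_{i=s}^{s'}(1-\pi_i)\le\exp\Big(-\sum_{i=s}^{s'}\ell_iH_i\Big)\le s^{-3}.$$

Summing over $s>1/\gamma$ gives $O(\gamma^2)$, which is at most $Cc_0$. Adding the four bounds completes the proof. ∎
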